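\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\jac}{\mathrm{J}}
\newcommand{\kb}{\kappa_{\rm bias}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf The Complexity of Bi-ZOL Stationarity with Exact Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many queries to a Lipschitz, nonsmooth lower-level
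response are needed to reach the $(\delta,\epsilon)$-Bi-ZOL Frank--Wolfe
stationarity of Jiang and Bolognani. In dimension $n$, with smoothing radius
$\delta=\Theta(\epsilon)$, their method uses $O(n^{3/2}\epsilon^{-5})$ queries.
We reduce this to $O(n^{3/2}\epsilon^{-4})$ under the same assumptions, and we
prove that the new bound is optimal in $n$ and $\epsilon$ jointly. For every
$\alpha>0$, every randomized algorithm needs
$n^{3/2-\alpha}\delta^{-1}\epsilon^{-3}$ queries in all dimensions between a
polylogarithmic threshold and $1/\epsilon$. The lower bound holds although
responses are exact and may be queried anywhere. It makes the Bi-ZOL certificate
polynomially more expensive than Goldstein Frank--Wolfe stationarity. We also
show that the bias of order $\delta$ in the convergence theorem is unavoidable:
lowering the gap to a small constant times $\delta$ takes $2^{\Omega(n)}$ queries.
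\end{abstract}

\section{Introduction}

An operator who sets prices or incentives usually knows its own objective, but
learns how the agents react only by trying a decision. The resulting bilevel
problem has an explicit upper level and a black-box lower level, whose
constraints make the response nonsmooth. Each trial is an interaction with the
agents, so the number of response queries is the natural measure of cost.

Jiang and Bolognani \cite{JB} proposed Bi-ZOL for this setting; see also
\cite{FP} for partial zeroth-order methods. Bi-ZOL smooths the response Jacobian
over a ball of radius $\delta$ and leaves the upper-level derivatives unchanged.
Its convergence theorem bounds the resulting Frank--Wolfe gap by
$\kb\delta+\epsilon$ after $O(n^{3/2}\delta^{-1}\epsilon^{-4})$ queries, where
$\kb$ depends on the problem constants. The bias term leads to the choice
$\delta=\Theta(\epsilon)$ and to the total $O(n^{3/2}\epsilon^{-5})$.

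Two lines of work bear on whether this cost is necessary. The first gives upper
bounds for single-level Lipschitz problems. Recursive gradient estimation
\cite{SARAH,SPIDER} improves the rate $n^{3/2}\delta^{-1}\epsilon^{-4}$ of
\cite{Lin} to $n^{3/2}\delta^{-1}\epsilon^{-3}$, both without constraints
\cite{Chen} and with them \cite{Liu}. Kornowski and Shamir \cite{KS} obtain
$n\delta^{-1}\epsilon^{-3}$, and Buzaglo and Kornowski \cite{BK} extend this rate
to Frank--Wolfe gaps. The last two results concern Goldstein stationarity, in
which any convex combination of nearby gradients is allowed. The Bi-ZOL
certificate prescribes the uniform average, so they do not apply to it.

The second line gives lower bounds for Goldstein stationarity. With noisy
function values, $\Omega(n\delta^{-1}\epsilon^{-3})$ queries are necessary in the
parameter ranges of \cite{Zhang,XY}. With exact gradients,
$\Omega(\delta^{-1}\epsilon^{-3})$ queries are necessary for zero-respecting
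algorithms in high dimension \cite{K26}. With exact values, which is the model of
\cite{JB}, Xia and Yuan \cite{XY} prove $\Omega(n\delta^{-1}\epsilon^{-1})$ in
high dimension. None of these bounds is superlinear in $n$, and those for exact
oracles do not exclude a smaller accuracy exponent at the price of a larger
power of $n$.

We improve the convergence theorem of \cite{JB} and show that the improved
statement is essentially the best possible. Our contributions are as follows.
\begin{itemize}
\item We give a recursive version of Bi-ZOL that uses $O(n^{3/2}\epsilon^{-4})$
queries, with the same assumptions, certificate and bias term
(Theorem~\ref{thm:upper}). This step adapts the variance reduction of
\cite{SPIDER,YSC,Chen,Liu} to partial smoothing.
\item Our main result is a matching lower bound for exact responses and arbitrary
randomized algorithms (Theorem~\ref{thm:lower}). No method with polynomial
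dependence on $n$ has an accuracy exponent below $4$, and with exponent $4$ the
power $n^{3/2}$ cannot be lowered. In particular, the rate of \cite{KS,BK} is
impossible for this certificate.
\item We prove that no algorithm with subexponentially many queries removes the
bias of order $\delta$ (Theorem~\ref{thm:bias}).
\end{itemize}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:method} gives the
algorithm and its complexity, Section~\ref{sec:limits} the two lower bounds, and
Section~\ref{sec:conclusions} the remaining questions. The appendices contain the
complete proofs.

\subsection{Notation and Preliminaries}

\subsubsection*{Notation}
Norms are Euclidean. The vectors $\xi$ and $w$ are uniform on the unit ball
$\B_n$ and the unit sphere $\Sph^{n-1}$, respectively. We write
$f_\delta(x)=\E f(x+\delta\xi)$, $\jac$ for the Jacobian, $\Pi_{\mathcal C}$ for
projection onto $\mathcal C$, $\clip_I$ for projection onto an interval $I$, and
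$t_+=\max\{t,0\}$.

\subsubsection*{Uniform smoothing}
For Lipschitz $f$, the standard identities (see \cite{Lin}) are
\begin{equation}\label{eq:sphere}
\nabla f_\delta(x)=\E\nabla f(x+\delta\xi)=\frac n\delta\,\E[f(x+\delta w)w].
\end{equation}
For $K$-Lipschitz $f$, concentration on the ball \cite{Ledoux} gives, with an
absolute constant $c>0$,
\begin{equation}\label{eq:conc}
\Prob\big(|f(\xi)-\E f(\xi)|\ge t\big)\le 2e^{-cnt^2/K^2}.
\end{equation}
Finally, any $j\le n-2$ coordinates of $\sqrt n\,\xi$, or of $\sqrt n\,w$, have
joint density at most $2^{-j}$. This follows from
$\operatorname{vol}\B_{i-1}/\operatorname{vol}\B_i\le\sqrt{(i+1)/(2\pi)}$ and from
the fact that $n-2$ coordinates of $w$ are uniform on $\B_{n-2}$.

\section{Problem Formulation}\label{sec:problem}

We consider
\[
\min_{x\in\X}\ \varphi(x,y(x)),\qquad
y(x)=\arg\min_{z\in\mathcal Y}g(x,z)\in\R^m,
\]
under the assumptions of \cite{JB}.

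\begin{assumption}[Feasible set and response]\label{ass:response}
The set $\X\subset\R^n$ is nonempty, convex and compact, with diameter $D$. The
response $y$ is single-valued and $L_y$-Lipschitz on $\X+\bar\delta\B_n$, and
$0<\delta\le\bar\delta$.
\end{assumption}

\begin{assumption}[Upper level]\label{ass:upper}
The function $\varphi$ is $C^1$. At the arguments considered,
$\|\nabla_2\varphi\|\le M_y$ and, for $i=1,2$,
\[
\|\nabla_i\varphi(x,y)-\nabla_i\varphi(x',y')\|
\le L_{ix}\|x-x'\|+L_{iy}\|y-y'\|.
\]
\end{assumption}

An algorithm is given $\varphi$, $\X$, $\delta$ and these constants. A query at
$x$ returns $y(x)$ exactly. Write $d_x(x)=\nabla_1\varphi(x,y(x))$ and
$d_y(x)=\nabla_2\varphi(x,y(x))$.

\begin{definition}[Bi-ZOL stationarity \cite{JB}]
Let
\[
g_\delta(x)=d_x(x)+\jac y_\delta(x)^\top d_y(x),\qquad
\G_\delta(x)=\max_{z\in\X}\ip{x-z}{g_\delta(x)}.
\]
A point $x\in\X$ is $(\delta,\epsilon)$-Bi-ZOL stationary if
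$\G_\delta(x)\le\epsilon$.
\end{definition}

Put $\bar\varphi_\delta(x)=\varphi(x,y_\delta(x))$,
$\Delta_\delta=\bar\varphi_\delta(x_0)-\min_\X\bar\varphi_\delta$, $G=M_yL_y$ and
$M_J=\sup_\X\|\jac y_\delta\|\le L_y$. By \cite[Lemmas~2 and~3]{JB},
$\nabla\bar\varphi_\delta$ is $H$-Lipschitz on $\X$ and
\begin{equation}\label{eq:bias}
D\|\nabla\bar\varphi_\delta(x)-g_\delta(x)\|\le\kb\delta,
\end{equation}
where, for an absolute constant $c_H\ge1$,
\[
H=L_{1x}+L_{1y}L_y+L_y(L_{2x}+L_{2y}L_y)+\frac{c_HG\sqrt n}{\delta},\qquad
\kb=D(L_{1y}+M_JL_{2y})L_y .
\]

\begin{remark}[Realizing a response]
Every Lipschitz map $y$ is the response of the strongly convex lower level
$g(x,z)=\frac12\|z-y(x)\|^2$, with $\mathcal Y$ a sufficiently large ball. For the
lower bounds it therefore suffices to specify $y$.
\end{remark}

\section{Solution Method}\label{sec:method}

\subsection{Estimating increments of the approximate hypergradient}

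By \eqref{eq:sphere}, the estimator of \cite{JB},
\[
\widehat g(x;w)=d_x(x)+\frac n{2\delta}
\ip{d_y(x)}{y(x+\delta w)-y(x-\delta w)}\,w,
\]
has mean $g_\delta(x)$. Using one direction at two nearby points estimates the
change of $g_\delta$ with small variance. Below,
$\operatorname{Var}Z=\E\|Z-\E Z\|^2$.

\begin{lemma}[Variance of values and increments]\label{lem:var}
Under Assumptions~\ref{ass:response} and~\ref{ass:upper}, for $x,x'\in\X$,
\[
\operatorname{Var}\widehat g(x;w)\le2nG^2,\qquad
\operatorname{Var}\big(\widehat g(x;w)-\widehat g(x';w)\big)
\le2nH^2\|x-x'\|^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Recursive Bi-ZOL algorithm}

Algorithm~\ref{alg} uses a large batch once every $q$ iterations and estimates
only increments in between.

\begin{algorithm}[ht]
\caption{Recursive Bi-ZOL}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\X$, radius $\delta$, stepsize $\gamma\in(0,1]$,
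integers $q,T\ge1$.
\FOR{$k=0,\dots,T-1$}
\STATE Query $y(x_k)$ and compute $d_x(x_k)$ and $d_y(x_k)$.
\IF{$q$ divides $k$}
\STATE Let $\widehat g_k$ be the mean of $\widehat g(x_k;w)$ over $nq^2$ fresh
directions.
\ELSE
\STATE Let $\widehat g_k$ be $\widehat g_{k-1}$ plus the mean of
$\widehat g(x_k;w)-\widehat g(x_{k-1};w)$ over $nq$ fresh directions.
\ENDIF
\STATE Choose $z_k\in\arg\min_{z\in\X}\ip{z}{\widehat g_k}$ and set
$x_{k+1}=x_k+\gamma(z_k-x_k)$.
\ENDFOR
\STATE \textbf{Output:} $\widehat x$ uniform on $\{x_0,\dots,x_{T-1}\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis and oracle complexity}

\begin{theorem}[Recursive Bi-ZOL convergence]\label{thm:upper}
Under Assumptions~\ref{ass:response} and~\ref{ass:upper}, Algorithm~\ref{alg}
makes at most $7nqT+2nq^2$ queries, and
\begin{equation}\label{eq:upper}
\E\,\G_\delta(\widehat x)\le
\frac{\Delta_\delta}{\gamma T}+2HD^2\gamma+\kb\delta+\frac{\sqrt2\,GD}{q}.
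\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

In \cite[Theorem~1]{JB}, a sampling error of $GD/q$ costs order $nq^2$ queries
per iteration. Here the average cost over an epoch is of order $nq$.

\begin{corollary}[Response-oracle complexity]\label{cor:upper}
Let $0<\epsilon\le\min\{GD,HD^2\}$ and $\kb\delta\le\epsilon/4$. Then
Algorithm~\ref{alg} attains $\E\,\G_\delta(\widehat x)\le\epsilon$ with
\[
O\big(n\Delta_\delta GHD^3\epsilon^{-3}+nG^2D^2\epsilon^{-2}\big)
\]
queries. For $\delta=\epsilon/(4\kb)$, the leading term is
$O(n^{3/2}\Delta_\delta D^3G^2\kb\,\epsilon^{-4})$.
\end{corollary}
\begin{proof}
Take $q=\lceil6GD/\epsilon\rceil$, $\gamma=\epsilon/(8HD^2)$ and
$T=1+\lfloor32\Delta_\delta HD^2/\epsilon^2\rfloor$. Each term of
\eqref{eq:upper} is at most $\epsilon/4$.
\end{proof}

The leading term is smaller than that of \cite[Corollary~2]{JB} by the factor
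$GD/\epsilon$. Since the certificate is the same, the transfer to Clarke
stationarity in \cite[Proposition~5]{JB} applies as it stands.

\section{Limits of Response-Oracle Methods}\label{sec:limits}

Algorithms in this section may be adaptive and randomized, may query any point,
and may output any point of $\X$. Their computation is unrestricted.

\subsection{Optimality of the query bound}

\begin{theorem}[Lower bound for exact responses]\label{thm:lower}
For every $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following
property. Let $\delta,\epsilon\in(0,1)$ and
\[
\log^{C_\alpha}\!\big(3/(\delta\epsilon)\big)\le n\le\epsilon^{-(2-\alpha)},
\]
and let $m=1$ and $\varphi(x,y)=-y$. There is a convex compact set
$\X\subset\R^n$ with $D\le11$ such that, for every algorithm making at most
\begin{equation}\label{eq:lower}
n^{1-\alpha}\min\{n,1/\epsilon\}^{1/2}\,\delta^{-1}\epsilon^{-3}
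\end{equation}
queries, some $1$-Lipschitz response gives
$\Prob(\G_\delta(\widehat x)\le\epsilon)\le1/10$.
\end{theorem}

\begin{proof}[Proof sketch]
Take $n\le1/\epsilon$ and ignore factors $n^\alpha$. The response has three parts.
A search tree with random keys forces the algorithm through
$\sqrt n/(\delta\epsilon)$ stages in order, while using few coordinates. At each
stage the way forward is indicated by hidden linear functions of slope
$\epsilon$. They are perturbed independently on the cells of a fine grid.
Smoothing averages the perturbations away, but an exact query sees only one cell
and so acts as a noisy measurement. Finally, a cubic potential moves part of $x$
towards a multilinear function of the hidden vectors, and the next stage is
visible only from there. Weak estimates of the vectors say almost nothing about
this function, so each stage costs $n/\epsilon^2$ queries.
Appendix~\ref{app:lower} gives the complete proof.
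\end{proof}

Chains of hidden stages are a standard device \cite{Carmon,Arjevani}. Noisy
linear measurements underlie the bounds of \cite{Duchi}, and charging an
estimation problem to each stage is the approach of \cite{Zhang,XY}; the latter
also uses a separate workspace and nested chains. Independent perturbations on
small cells go back to lower bounds for randomized integration \cite{Bakhvalov}.
The multilinear step is similar in spirit to $k$-fold Forrelation \cite{AA}.

\begin{corollary}[Optimal exponents]
Consider problems whose constants $D,L_y,M_y,L_{ix},L_{iy}$ are at most $11$, and
let $\delta=c\epsilon$ for a sufficiently small absolute $c>0$. For
$\log^{C_\alpha}(3/(\delta\epsilon))\le n\le1/\epsilon$, the number $N$ of queries
needed in the worst case to ensure $\E\,\G_\delta(\widehat x)\le\epsilon/2$
satisfies
\[
n^{3/2-\alpha}\epsilon^{-4}\le N\le O(n^{3/2}\epsilon^{-4}).
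\]
No bound $O(n^a\epsilon^{-b})$ holds for all $n$ and $\epsilon$ if $b<4$, or if
$b=4$ and $a<3/2$.
\end{corollary}
\begin{proof}
Combine Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}. For $b<4$, take
$n$ polylogarithmic in $1/\epsilon$. For $b=4$, take
$n=\lfloor1/\epsilon\rfloor$ and $\alpha<3/2-a$.
\end{proof}

\begin{remark}[Comparison with Goldstein stationarity]
On the same instances, a Goldstein Frank--Wolfe gap of $\epsilon$ is attained
with $O(n\delta^{-1}\epsilon^{-3})$ queries \cite[Theorem~6.2]{BK}. Prescribing
the uniform average thus costs an extra factor $n^{1/2-\alpha}$ when
$n\le1/\epsilon$. Because $\varphi$ is linear, partial and full smoothing
coincide here, and Theorem~\ref{thm:lower} holds for both.
\end{remark}

\subsection{Necessity of the bias}

The field $g_\delta$ need not be a gradient. Its non-gradient part has size
$O(\delta)$ by \eqref{eq:bias}, and this is enough to encode a fixed-point
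problem.

\begin{theorem}[Exponential cost below the bias]\label{thm:bias}
There are absolute constants $c_1,L_1>0$ with the following property. Let $n$ be
sufficiently large, $m=n$, $\X=\B_n$, $\varphi(x,y)=\frac12\|x\|^2-\ip xy$ and
$\delta\in(0,1]$. Any algorithm that attains
$\G_\delta(\widehat x)\le c_1\delta$ with probability at least $2/3$ for every
$L_1$-Lipschitz response makes $2^{\Omega(n)}$ queries.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

On this class $\kb=O(1)$. The complexity therefore changes from polynomial to
exponential as $\epsilon/\delta$ decreases from one absolute constant to another.

\section{Conclusions}\label{sec:conclusions}

We lowered the response-oracle complexity of Bi-ZOL stationarity from
$O(n^{3/2}\epsilon^{-5})$ to $O(n^{3/2}\epsilon^{-4})$. The new bound is optimal,
up to an arbitrarily small power of $n$, from polylogarithmic dimension up to
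$n=1/\epsilon$. The bias term in the convergence theorem is also optimal in order.

Two ranges are not settled here. For $n>1/\epsilon$ our upper and lower bounds
differ, and Theorem~\ref{thm:lower} does not cover dimensions that stay fixed as
$\epsilon\to0$.

\appendices

\section{Proofs for Recursive Bi-ZOL}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:var}}

If $f$ is $K$-Lipschitz, then
$w\mapsto(f(x+\delta w)-f(x-\delta w))/(2\delta)$ is odd and $K$-Lipschitz. By the
Poincar\'e inequality on the sphere, its second moment is at most $K^2/(n-1)$ for
$n\ge2$. Hence the two-point estimator of $f$ has second moment at most $2nK^2$,
which also holds for $n=1$. The choice $f=\ip{d_y(x)}{y(\cdot)}$ proves the first
bound.

The random part of $\widehat g(x;w)-\widehat g(x';w)$ is a sum of two terms. The
first keeps $d_y(x)$ fixed and moves the query points from $x'$ to $x$. Its norm
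is at most $nG\|x-x'\|/\delta$. The second is the two-point estimator of
$\ip{d_y(x)-d_y(x')}{y(\cdot)}$ at $x'$. Its root mean square is at most
$\sqrt{2n}\,L_y(L_{2x}+L_{2y}L_y)\|x-x'\|$. The two bounds add up to at most
$\sqrt{2n}\,H\|x-x'\|$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Within an epoch, $e_k=\widehat g_k-g_\delta(x_k)$ is a martingale. Since
$\|x_k-x_{k-1}\|\le\gamma D$, Lemma~\ref{lem:var} gives
\[
\E\|e_k\|^2\le\frac{2nG^2}{nq^2}+q\,\frac{2nH^2\gamma^2D^2}{nq},
\qquad\text{so}\qquad
\E\|e_k\|\le\sqrt2\,(G/q+H\gamma D).
\]
If $z_k^*$ attains $\G_\delta(x_k)$, then
$\ip{\widehat g_k}{z_k-z_k^*}\le0$. Therefore
$\ip{g_\delta(x_k)}{z_k-x_k}\le-\G_\delta(x_k)+D\|e_k\|$. Smoothness and
\eqref{eq:bias} yield
\[
\bar\varphi_\delta(x_{k+1})\le\bar\varphi_\delta(x_k)
+\gamma\big(-\G_\delta(x_k)+D\|e_k\|+\kb\delta\big)+\tfrac12HD^2\gamma^2 .
\]
Taking expectations, summing, and using $\frac12+\sqrt2<2$ proves
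\eqref{eq:upper}. The number of queries is at most
$T(1+4nq)+2nq^2\lceil T/q\rceil\le7nqT+2nq^2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $\G_\delta(x)=\max_{z\in\X}\ip{z-x}{\nabla y_\delta(x)}$, so a large gap
means a feasible direction of ascent for $y_\delta$. We construct a random
response, show that its stationary points all lie at the end of a long chain, and
bound the speed at which the chain can be traversed.

\subsection{Parameters}

Let $p=\lceil25/\alpha\rceil$, $d=\lfloor n^{1/p}\rfloor$ and
$\ell=\log(3/(\delta\epsilon))$. In this appendix, constants and $O(\cdot)$ may
depend on $p$ only. By taking $C_\alpha$ large, we may assume that $d/\ell$
exceeds any such constant. A quantity is \emph{negligible} if it is at most
$(\delta\epsilon)^{-O(1)}e^{-\Omega(d)}$, and hence smaller than any fixed power
of $\delta\epsilon$. Set
\begin{gather*}
\sigma=\frac{\delta}{\sqrt n},\qquad
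R=\frac{\min\{n,1/\epsilon\}^{1/2}}{d^2},\qquad
r=\frac\delta R,\qquad \beta=d^3\epsilon,\qquad
S=\frac1{\beta d^4},\qquad S'=\frac{d^2SR}{\sqrt n},\\
m_0=\Big\lfloor\frac n{4p}\Big\rfloor,\qquad
L=\Big\lfloor\log_2\frac1{\beta rd^2}\Big\rfloor,\qquad
r_l=\max\{2^{-l}/d,\,r\}\quad(0\le l<L).
\end{gather*}
The hypothesis $n\le\epsilon^{-(2-\alpha)}$ gives
$\epsilon\sqrt n\le n^{-\alpha/4}\le d^{-6}$. It follows that
\begin{equation}\label{eq:par}
\begin{gathered}
d\le R\le\sqrt n/d^2,\qquad \beta\le d^{-9},\qquad \beta R^2\le1/d,\qquad
S'\ge dR,\\
\beta rS'=\sigma/d^2\le r/d^4,\qquad 2\le L\le d,\qquad
r=r_{L-1}\le r_l\le1/d .
\end{gathered}
\end{equation}
The feasible set is
\[
\X=[-2/d,2/d]^{Ld}\times5\B_{2pm_0}\times\B_{n-Ld-2pm_0},
\]
so $D^2\le16+100+4$. The first factor holds $L$ \emph{registers}
$(x_{l,i})_{i\le d}$. The second is the \emph{workspace}. We denote its
coordinates, divided by $r$, by $X=(a_1,\dots,a_p,s_1,\dots,s_p)$, with blocks in
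$\R^{m_0}$. Let $\bar X=\Pi_{5R\B}X$, with blocks $\bar a_j,\bar s_j$. Smoothing
perturbs $X$ by a rotation-invariant vector $\Xi$, the workspace part of $R\xi$.
The first $d$ coordinates of the third factor form the \emph{seed}.

\subsection{The workspace potential}

Let $\mathsf B_1,\dots,\mathsf B_p:\R^{m_0}\times\R^{m_0}\to\R^{m_0}$ be bilinear
maps with independent $N(0,1/m_0)$ coefficients. Fix a unit vector $s_0$. For
$h=(h_1,\dots,h_p)$ define
\[
\Psi_0=s_0,\qquad \Psi_j=\mathsf B_j(\Psi_{j-1},h_j),\qquad \Psi(h)=\Psi_p .
\]
The map $\Psi$ is linear in each $h_j$. A union bound over $\frac14$-nets of three
unit spheres shows that, except with probability $e^{-\Omega(n)}$,
\begin{equation}\label{eq:op}
\|\mathsf B_j(s,a)\|\le C_0\|s\|\|a\|\quad\text{for all }j,s,a,
\end{equation}
with $C_0$ absolute. Let $\psi$ satisfy $\psi(0)=0$ and $\psi'=\clip_{[-R,R]}$.
For a constant $\mu\in(0,1]$ define
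\begin{align*}
C(X)&=\sum_{j=1}^p\ip{s_j}{\mathsf B_j(s_{j-1},a_j)},\\
W(X)&=\tfrac12\|\bar X\|^2+\tfrac12\psi\big(\|\bar X\|^2-\E\|\Xi\|^2\big)
-\mu C(\bar X)+K_1R^2(\|X\|-2R)_+ ,
\end{align*}
and put $\widetilde W(X)=\E W(X+\Xi)$. Under \eqref{eq:op}, the first three terms
of $W$ are $O(R^2)$-Lipschitz. When $\|X\|>4R$, the last term has derivative at
least $K_1R^2/2$ in the direction $X/\|X\|$ throughout $X+R\B$. We can therefore
fix the constant $K_1$ so that
\begin{equation}\label{eq:far}
\ip{\nabla\widetilde W(X)}{X/\|X\|}\ge R^2\qquad\text{if }\|X\|>4R.
\end{equation}

\begin{lemma}[The workspace computes $\Psi$]\label{lem:work}
Assume \eqref{eq:op}. There is a constant $K\ge1$ such that the following holds
for all sufficiently small $\mu$. If $\|X\|\le4R$, $\|h_j\|\le2$ for all $j$, and
\[
\|\nabla\widetilde W(X)-(h,0)\|\le\mu^{p+1},
\]
then $\|X\|\le K$, and $\|\mu^{-p}\nu^{2p}s_p-\Psi(h)\|\le K\mu$ for some
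$\nu\in[\frac12,K]$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\mu$. The projection is inactive on
$X+R\B$. Each term of $C$ is multilinear in distinct blocks, and the law of $\Xi$
is invariant under a sign change of any block. Thus $\E C(X+\Xi)=C(X)$. The other
terms of $W$ are radial, so
\[
\nabla\widetilde W(X)=\nu X-\mu\nabla C(X)
\]
for a scalar $\nu$, which we take to be $1$ if $X=0$.

We first bound $\nu$. The first term of $W$ contributes $1$. The last term is
convex and radial, so it contributes a nonnegative amount, which is zero if
$\|X\|\le R$. For the second term put
$Y=2\ip X\Xi+\|\Xi\|^2-\E\|\Xi\|^2$. Its contribution is
\[
\E\psi'(\|X\|^2+Y)+\|X\|^{-2}\,\E\big[\psi'(\|X\|^2+Y)\ip X\Xi\big].
\]
Since $\psi'$ is nondecreasing and $1$-Lipschitz, pairing $\Xi$ with $-\Xi$ shows
that the second summand lies in $[0,2R^2/n]$. Also $\E Y=0$, and by
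\eqref{eq:conc} we have $|Y|\le R/2$ except with negligible probability. Up to a
negligible error, the first summand thus lies between $\min\{\|X\|^2,R/2\}$ and
$\|X\|^2$. Consequently
\[
\nu\ge\tfrac12+\min\{\|X\|^2,R/2\}\ge\tfrac18(1+\|X\|),\qquad
\nu\le2+\|X\|^2\ \text{ if }\|X\|\le R.
\]

We have $\|\nabla C(X)\|=O(\|X\|(1+\|X\|))$. For small $\mu$, the hypothesis
therefore gives $\|X\|(1+\|X\|)\le16(2\sqrt p+1)$. Hence $\|X\|$ and $\nu$ are
$O(1)$. Put $\tilde s_j=\mu^{-j}s_j$ and $\tilde s_{p+1}=0$. Block by block, the
hypothesis reads
\[
\nu a_j=h_j+O(\mu),\qquad
\nu\tilde s_j=\mathsf B_j(\tilde s_{j-1},a_j)
+O(\mu^2\|\tilde s_{j+1}\|+\mu).
\]
Iterating the second relation gives
$\max_j\|\tilde s_j\|=O(1+\mu^2\max_j\|\tilde s_j\|)$, so this maximum is $O(1)$
for small $\mu$. Induction on $j$ now gives
$\nu^{2j}\tilde s_j=\Psi_j+O(\mu)$.
\end{proof}

Fix $\mu$ so small that Lemma~\ref{lem:work} applies and $K\mu\le2^{-p-5}$. Define
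the constants
\[
\eta=2^{-p-5}\mu^pK^{-2p},\qquad
\omega=\min\Big\{\frac{\eta\mu^{p+1}}4,\ \frac1{2p(2K+1)}\Big\}.
\]

\subsection{The hard response}

All random objects below are independent. They are drawn once, before the
algorithm starts.

\subsubsection*{Tree and keys}
Let $k_0=\lceil\log_2(2L)\rceil$. The \emph{nodes} are the binary strings $v$ of
length $|v|<L$ that contain no run of $k_0$ ones. The children of $v$ are $v0$
(left) and $v1$ (right). A child that is not a node is a \emph{leaf}. A node is
\emph{deep} if $|v|=L-1$. The number $M$ of deep nodes satisfies
\begin{equation}\label{eq:M}
M\ge2^{L-1}(1-L2^{-k_0})\ge2^{L-2}\ge\frac1{8\beta rd^2}.
\end{equation}
Order the tree by listing the left subtree, then the node, then the right
subtree, and write $\prec$ for this order. Leaves and nodes alternate. The leaf
just before a deep node $v$ is $v0$. The leaf just before any other node is the
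right child of the preceding node. The last leaf is the right child of the last
node.

Each node $v$ has a uniformly random \emph{key} $\theta_v\in\{\pm1\}^d$ and a
\emph{score}
\[
c_v(x)=\frac1d\sum_{i=1}^d
\clip_{[0,1]}\Big(\frac12+\frac{\theta_{v,i}\,x_{|v|,i}}{2r_{|v|}}\Big).
\]

\subsubsection*{Puzzles}
Partition the seed space into cubic cells of side $\sigma$. On cells meeting
$[-2,2]^d$, let $\chi$ be the minimum of $1$ and $8d/\sigma$ times the distance
from the seed to the cell boundary. On other cells let $\chi=0$. A coordinate of
$\sqrt n\,\xi$ has a unimodal density bounded by $\frac12$, so its density modulo
$1$ is at most $\frac32$. Hence, for $x\in\X$,
\begin{equation}\label{eq:chi}
\Prob\big(\chi(x+\delta\xi)<1\big)\le d\cdot\frac1{4d}\cdot\frac32=\frac38 .
\end{equation}
The \emph{puzzle} of a deep node $v$ consists of vectors in $\R^{m_0}$,
\[
h_{v,j}\sim N(0,I/m_0),\qquad \zeta_{v,j,\iota}\sim N(0,S^2I/n),
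\]
for $j\le p$ and each cell $\iota$ meeting $[-2,2]^d$. With $\iota$ the cell of the
seed of $x$, put
\[
I_v(x)=\chi(x)\sum_{j=1}^p
\clip_{[-S',S']}\ip{h_{v,j}+\zeta_{v,j,\iota}}{\bar a_j},\qquad
\Gamma_v(x)=\clip_{[0,1]}\Big(\frac{\ip{\Psi(h_v)}{\bar s_p}}\eta-1\Big).
\]
The function $I_v$ is continuous because $\chi$ vanishes on cell boundaries.

\subsubsection*{Payoffs}
Let $t_v=3\beta\sum_{v'\prec v}r_{|v'|}$, the sum being over nodes. Node $v$ has
payoff
\[
U_v=t_v+\beta r_{|v|}(2+c_v).
\]
If $v$ is not deep, the leaf just before $v$ also has payoff $U_v$. If $v$ is deep,
the leaf $v0$ has payoff
\begin{equation}\label{eq:leaf}
t_v+\beta r\,(1+\omega I_v+\omega^2\Gamma_vc_v).
\end{equation}
The last leaf has the constant payoff $3\beta\sum_vr_{|v|}$. At a leaf let $V$ be
its payoff, and at a node let
\begin{equation}\label{eq:rec}
V_v=U_v+\lambda_0(c_v)(V_{v0}-U_v)+\lambda_1(c_v)(V_{v1}-U_v),
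\end{equation}
where $\lambda_0(c)=\clip_{[0,1]}(7-10c)$ and $\lambda_1(c)=\clip_{[0,1]}(10c-8)$.
Thus $V_\emptyset$ is the mean payoff of a walk from the root that moves left with
probability $\lambda_0$, moves right with probability $\lambda_1$, and otherwise
stops. Let $P_v(x)$ be the probability that it collects $U_v$. For deep $v$, let
$\pi_v(x)$ be the probability that it reaches $v0$. The response is
\begin{equation}\label{eq:y}
y(x)=V_\emptyset(x)-\frac\beta{2d}\sum_{l,i}(|x_{l,i}|-r_l)_+
-\beta r\omega\,W(X).
\end{equation}
For the analysis, let $\bar y$ be the same function with each $I_v$ replaced by
$\bar I_v=\chi\sum_j\ip{h_{v,j}}{\bar a_j}$.

\subsection{Regularity}

\begin{lemma}[Regular instances]\label{lem:reg}
Except with negligible probability, \eqref{eq:op} and the following statements
hold.
\begin{enumerate}
\item[(a)] $\|h_{v,j}\|\le2$, $\|\zeta_{v,j,\iota}\|\le2S$ and
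$\frac12\le\|\Psi(h_v)\|\le2$ for all indices.
\item[(b)] Both $y$ and $\bar y$ are $1$-Lipschitz on $\R^n$.
\item[(c)] $\|\nabla y_\delta(x)-\nabla\bar y_\delta(x)\|\le\epsilon$ for all
$x\in\X$.
\end{enumerate}
\end{lemma}
We call such an instance \emph{regular}.

\begin{proof}
(a) Given $\Psi_{j-1}$ and $h_j$, the vector $\Psi_j$ is centered Gaussian with
covariance $\|\Psi_{j-1}\|^2\|h_j\|^2I/m_0$. By concentration of Gaussian norms,
each of the stated bounds fails with probability $e^{-\Omega(n)}$. There are
$e^{O(d\ell)}$ of them, and $d\ell\le d^2=o(n)$.

(b) By (a) and \eqref{eq:par}, $|\ip{h_{v,j}}{\bar a_j}|\le10R\le S'/2$. Hence
$|I_v|$ and $|\bar I_v|$ are at most $pS'$. Let $v$ have length $l$. It ends with
fewer than $k_0$ ones, so the node following its subtree, if there is one, has
length at least $l-k_0$. The payoffs in the subtree of $v$ therefore lie in an
interval of length at most
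\[
3\beta\Big(\sum_{j=l}^{L-1}2^{j-l}r_j+2^{k_0}r_l\Big)+2p\beta rS'
\le3\beta r_l\big(L+2^Lrd+4L\big)+\frac{2pr}{d^4}=O(r_l/d).
\]
The score $c_v$ affects only that subtree, and its partial derivatives are at
most $1/(2dr_l)$ in absolute value. The probabilities of reaching the nodes of
length $l$ sum to at most $1$. By \eqref{eq:rec}, each partial derivative of $y$
or $\bar y$ in a register is $O(d^{-2})$. There are at most $d^2$ of them, so
together they have norm $O(1/d)$. The workspace gradient has norm
$O(\beta S+\beta R^2)=O(1/d)$. The seed gradient has norm
$O(\beta rS'd/\sigma)=O(1/d)$. This proves (b).

(c) Condition on all variables except the $\zeta$'s, with $\|h_{v,j}\|\le2$. The
difference $y-\bar y=\beta r\omega\sum_v\pi_v(I_v-\bar I_v)$ is bounded by $1$,
and its restrictions to different cells are independent. Its mean is negligible
at every point, because each clipped variable is Gaussian with mean in
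$[-S'/2,S'/2]$ and standard deviation at most $5S'/d^2$.

Fix $x$. The seed of $x+\delta w$ lies in any given cell with probability at most
$2^{-d}$. By the last formula in \eqref{eq:sphere}, each coordinate of
$\nabla(y-\bar y)_\delta(x)$ is a sum of independent bounded terms, one per cell,
and the squares of the bounds sum to at most $(n/\delta)^22^{-d}$. Hoeffding's
inequality gives
\[
\Prob\big(\|\nabla(y-\bar y)_\delta(x)\|>\epsilon/2\big)
\le2n\exp\big(-\Omega(2^d\epsilon^2\delta^2/n^3)\big).
\]
Take a union bound over an $\epsilon\delta/(4n)$-net of $\X$, which has
$e^{O(n\ell)}$ points. Under (b), $\nabla(y-\bar y)_\delta$ is
$2n/\delta$-Lipschitz by \eqref{eq:sphere}, and (c) follows.
\end{proof}

\subsection{Location of the stationary points}

We say that $x$ \emph{hits} the key of $v$ if $c_v(x)>0.6$, and that it hits the
puzzle of $v$ if $\Gamma_v(x)>0$.

\begin{lemma}[Stationary points hit the last key]\label{lem:stat}
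In a regular instance, every $x\in\X$ with $\G_\delta(x)\le\epsilon$ hits the key
of the last node.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}(c),
\begin{equation}\label{eq:gapbar}
\ip{z-x}{\nabla\bar y_\delta(x)}\le12\epsilon\qquad\text{for all }z\in\X.
\end{equation}
In this proof, functions inside expectations are evaluated at $x+\delta\xi$.

\emph{Step 1: the workspace is bounded.}
Suppose that $\|X\|>4R$. A unit step in the workspace direction $-X/\|X\|$ is
feasible. By \eqref{eq:far}, the derivative of $\bar y_\delta$ along it is at least
$\beta\omega(R^2-O(1))$, which contradicts \eqref{eq:gapbar}. So $\|X\|\le4R$, and
the workspace part of $x$ has norm at most $4\delta\le4$. All unit steps in the
workspace are then feasible, so the workspace gradient of $\bar y_\delta$ has norm
at most $12\epsilon$. Put
\[
\rho_v=\E[\pi_v\chi],\qquad h=\sum_{v\text{ deep}}\rho_vh_v .
\]
Since $\sum_v\rho_v\le1$, we have $\|h_j\|\le2$. Each $\Gamma_v$ is
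$2/\eta$-Lipschitz in $X$. Differentiating \eqref{eq:leaf} and \eqref{eq:y} gives
\[
\|\nabla\widetilde W(X)-(h,0)\|
\le\frac{12\epsilon}{\beta\omega}+\frac{2\omega}\eta\le\mu^{p+1}.
\]
Thus Lemma~\ref{lem:work} applies, and $\|X\|\le K$.

\emph{Step 2: only one branch of the tree matters.}
Let $E$ be the open set of points $z$ with $\|z-x\|<\delta$ such that, for all
indices,
\[
|z_{l,i}-x_{l,i}|<\frac r{100},\qquad
|\ip{h_{v,j}}{a_j(z)-a_j(x)}|<1,\qquad
|\ip{\Psi(h_v)}{s_p(z)-s_p(x)}|<\eta .
\]
By \eqref{eq:conc} and $n/R^2\ge d^4$, the probability that $x+\delta\xi\notin E$
is negligible. On $E$ we have $\omega|\bar I_v|\le\omega p(2K+1)\le\frac12$. The
payoffs defining $\bar y$ are therefore nondecreasing along $\prec$, and
$V_{v0}\le U_v\le V_{v1}$. Since $\lambda_0'\le0\le\lambda_1'$, \eqref{eq:rec}
gives, almost everywhere on $E$,
\begin{equation}\label{eq:mono}
\frac{\partial V_\emptyset}{\partial c_v}
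\ge\beta r_{|v|}\big(P_v+\omega^2\pi_v\Gamma_v\big).
\end{equation}
The term $\pi_v\Gamma_v$ is omitted when $v$ is not deep.

Call a node or leaf \emph{live} if the walk reaches it with positive probability
at some point of $E$. On $E$, each score is within $1/200$ of its value at $x$. A
left move requires $c_v<0.7$ and a right move requires $c_v>0.8$. Hence the live
nodes and leaves lie on a single path from the root.

\emph{Step 3: an ascent direction in the registers.}
For each live node $v$ with $c_v(x)\le0.91$, and $l=|v|$, set
$u_{l,i}=\theta_{v,i}$ whenever $\theta_{v,i}x_{l,i}\le0.95r_l$. Set all other
entries of $u\in\R^n$ to zero. This is consistent because live nodes have distinct
lengths, and $x+u/d\in\X$. Each unselected coordinate has a summand larger than
$0.975$ in $c_v(x)$, so at least $d/16$ coordinates are selected for each such $v$.

At a point $z\in E$, a selected coordinate satisfies $\theta_{v,i}z_{l,i}<r_l$. If
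$\theta_{v,i}z_{l,i}>-r_l$, moving it along $u$ increases $c_v$ at rate
$1/(2dr_l)$. If $\theta_{v,i}z_{l,i}<-r_l$, moving it reduces the penalty in
\eqref{eq:y} at rate $\beta/(2d)$. Moreover, $P_v(z)>0$ or $\pi_v(z)>0$ implies
that $v$ is live and $c_v(x)\le0.91$. By \eqref{eq:mono} and
$P_v+\omega^2\pi_v\Gamma_v\le1$,
\[
\ip u{\nabla\bar y}\ge\frac\beta{32}\sum_v\big(P_v+\omega^2\pi_v\Gamma_v\big)
\qquad\text{almost everywhere on }E.
\]
Take expectations and apply \eqref{eq:gapbar} with $z=x+u/d$. The complement of
$E$ contributes a negligible amount, and $\beta=d^3\epsilon$. We obtain
\begin{equation}\label{eq:small}
\E\sum_vP_v=O(d^{-2}),\qquad \E\sum_v\pi_v\Gamma_v=O(d^{-2}).
\end{equation}

\emph{Step 4: conclusion.}
If the last leaf is live, the score of the last node exceeds $0.8$ somewhere on
$E$, and $x$ hits its key. Suppose that it is not live. At most one leaf is live,
so the first bound in \eqref{eq:small} gives a deep $v$ with
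$\E\pi_v=1-O(d^{-2})$. Then $\rho_v\ge\frac12$ by \eqref{eq:chi}, and
$h=\rho_vh_v+O(d^{-2})$. Hence $\Psi(h)=\rho_v^p\Psi(h_v)+O(d^{-2})$, and
Lemma~\ref{lem:work} yields
\[
\ip{\Psi(h_v)}{s_p(x)}
\ge\mu^pK^{-2p}\big(2^{-p-2}-2K\mu-O(d^{-2})\big)\ge4\eta .
\]
Therefore $\Gamma_v=1$ on $E$. This contradicts the second bound in
\eqref{eq:small}.
\end{proof}

\subsection{The cost of reaching the last key}

List the keys in the order $\prec$, and insert the puzzle of each deep node just
before its key. We call the entries of this list \emph{secrets}. Put
\[
B=\lfloor nS^2/d^3\rfloor,\qquad N=\lfloor MB/2\rfloor .
\]
Consider an algorithm that makes $N$ queries, the last of which is its output. Let
$\tau_i$ be the time of the first query that hits secret $i$. Set $\tau_i=\infty$
if there is none, and $\tau_0=0$. We condition on maps $\mathsf B_j$ satisfying
\eqref{eq:op}, but not on regularity.

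\begin{lemma}[Secrets are found in order, and puzzles slowly]\label{lem:info}
For every secret $i$, the probability of $\tau_i\le\min\{\tau_{i-1},N\}$ is
negligible. If secret $i$ is a puzzle, then
\[
\Prob\big(\tau_i\le\min\{\tau_{i-1}+B,N\}\big)=O(1/d).
\]
\end{lemma}

\begin{proof}
Condition also on all other secrets and on the randomness of the algorithm.

\emph{Keys.}
Let secret $i$ be $\theta_v$, and suppose that a query hits neither it nor secret
$i-1$. Then $\lambda_0(c_v)=1$, so $c_v$ can affect the response only through the
leaf just before $v$. If $v$ is deep, it has no effect because $\Gamma_v=0$.
Otherwise that leaf is the right child of the preceding node, whose key is not
hit, and the leaf is not reached. The response is thus unchanged when $c_v$ is
replaced by $0$.

Run the algorithm with this replacement. Its queries agree with the true ones up
to and including time $\min\{\tau_i,\tau_{i-1}\}$, and they are independent of
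$\theta_v$. At a fixed point, $c_v$ is an average of $d$ independent variables in
$[0,1]$ with mean $\frac12$. By Hoeffding's inequality, the probability in
question is at most $Ne^{-d/50}$.

\emph{Puzzles.}
Let secret $i$ be the puzzle of $v$. Run the algorithm with $\Gamma_v$ replaced by
$0$. Its queries agree with the true ones up to and including time $\tau_i$, so it
suffices to study this run. If $i>1$, the node preceding $v$ is the last ancestor
at which the path to $v$ turns right. Hence $\pi_v=0$ before time $\tau_{i-1}$, and
those responses do not depend on the puzzle. From time $\tau_{i-1}$ on, we reveal
at each query with $\chi>0$ the $p$ numbers
$\ip{h_{v,j}+\zeta_{v,j,\iota}}{\bar a_j}$, which determine the response. At most
$B$ such rounds precede any query made by time $\tau_{i-1}+B$.

For each pair $(j,\iota)$, orthogonalize the successive directions $\bar a_j$. Each
revealed number is then either redundant or equivalent to $\ip{h_{v,j}}e$ plus
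fresh $N(0,S^2/n)$ noise, where the unit vector $e$ is determined by the past. The
posterior of $(h_{v,1},\dots,h_{v,p})$ is therefore a product of Gaussians
$N(\widehat h_j,\Sigma_j)$, with
\[
\Sigma_j^{-1}=m_0I+\frac n{S^2}\sum ee^\top ,
\]
where the sum has at most $B$ terms. Since
$(m_0I+A)^{-1}\succeq I/m_0-A/m_0^2$ for $A\succeq0$,
\[
\E\|\widehat h_j\|^2=1-\E\operatorname{tr}\Sigma_j
\le\frac{Bn}{m_0^2S^2}=O(d^{-3}).
\]
The posterior means are martingales. By Doob's inequality, they all have norm at
most $1/d$ throughout these rounds, except with probability $O(1/d)$. They are
zero whenever a query is chosen at a time at most $\tau_{i-1}$.

It remains to show that a query chosen while all $\|\widehat h_j\|\le1/d$ hits the
puzzle with negligible conditional probability. A union bound over the $N$ queries
then proves both claims. By multilinearity,
\[
\Psi(h_v)=\Psi(\widehat h)+\sum_{j=1}^p
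\Psi(\widehat h_1,\dots,\widehat h_{j-1},\,h_{v,j}-\widehat h_j,\,
h_{v,j+1},\dots,h_{v,p}).
\]
Take the inner product with $\bar s_p$, whose norm is at most $5R$. The first term
is at most $5R(C_0/d)^p=O(n^{-1/2})$, which is below $\eta/2$. Since
$\Sigma_j\preceq I/m_0$, all $\|h_{v,j}\|\le3$ except with negligible posterior
probability. Given later blocks of norm at most $3$, the $j$th summand is centered
Gaussian with standard deviation $O(R/\sqrt{m_0})=O(d^{-2})$. It exceeds
$\eta/(2p)$ with negligible probability. Outside these events
$\ip{\Psi(h_v)}{\bar s_p}\le\eta$, so $\Gamma_v=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are at most $2^{L+1}$ secrets. By the first claim of Lemma~\ref{lem:info},
except with negligible probability, hitting the last key implies
$\tau_1<\tau_2<\dots\le N$. Since $N\le MB/2$, at least $M/2$ puzzles then satisfy
$\tau_i\le\min\{\tau_{i-1}+B,N\}$. By the second claim, the expected number of such
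puzzles is $O(M/d)$. Markov's inequality shows that the last key is hit with
probability $O(1/d)$.

By Lemmas~\ref{lem:reg} and~\ref{lem:stat} and averaging, there is a regular
instance on which $\G_\delta(\widehat x)\le\epsilon$ has probability at most
$1/10$. Its response is $1$-Lipschitz. Finally, \eqref{eq:M} and the definition of
$B$ give
\[
M\ge\frac{\min\{n,1/\epsilon\}^{1/2}}{8d^7\delta\epsilon},\qquad
B\ge\frac n{2d^{17}\epsilon^2}.
\]
Since $d$ is large and $d^{25}\le n^\alpha$, the number $N-1$ is at least
\eqref{eq:lower}.
\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

We use Rubinstein's lower bound \cite[Corollary~4.4]{Rub}, in the form rescaled to
the ball in \cite[Theorem~5.1]{Attias}. There are absolute constants $L_0$ and
$\epsilon_0\in(0,1]$ such that, given value queries to an $L_0$-Lipschitz map
$f:\B_n\to\B_n$, a randomized algorithm needs $2^{\Omega(n)}$ queries to find $u$
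with $\|u-f(u)\|\le\epsilon_0$.

Put $\varrho=\delta/10$, $c_1=\epsilon_0/60$ and $L_1=L_0+1$, and define
\[
y(x)=\varrho\,\clip_{[0,1]}\big(2-\|x\|/\varrho\big)\,
f\big(\Pi_{\B_n}(x/\varrho)\big).
\]
This response is $L_1$-Lipschitz and vanishes for $\|x\|\ge2\varrho$. Each query to
it takes one query to $f$. The point $x+\delta\xi$ lies in $2\varrho\B_n$ with
probability at most $5^{-n}$, so $\|\jac y_\delta\|\le L_15^{-n}\le\frac14$ for
large $n$. For the given $\varphi$,
\[
g_\delta(x)=x-y(x)-\jac y_\delta(x)^\top x .
\]

Let $\G_\delta(x)\le c_1\delta=\epsilon_0\varrho/6$. If $\|x\|\ge2\varrho$, the
choice $z=-x/\|x\|$ gives $\G_\delta(x)\ge\frac34\|x\|>\varrho$, which is
impossible. So $\|x\|<2\varrho$. The smoothing ball of every point near $x$ then
contains the whole support of $y$, and $\jac y_\delta(x)=0$. Since
$\|x\|\le\frac12$, we get $\G_\delta(x)\ge\frac12\|x-y(x)\|$. With $u=x/\varrho$
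and $\bar u=\Pi_{\B_n}u$, this gives
\[
\big\|u-\clip_{[0,1]}(2-\|u\|)f(\bar u)\big\|\le\epsilon_0/3 .
\]
In particular $\|u\|\le1+\epsilon_0/3$. Thus $\|u-\bar u\|\le\epsilon_0/3$, and the
clipped factor is at least $1-\epsilon_0/3$. It follows that
$\|\bar u-f(\bar u)\|\le\epsilon_0$, so the algorithm solves the fixed-point
problem. \qed

\end{document}
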